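# A Short Proof of a Corrected Guarantee for Clustering Data with Missing Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poddar and Jacob stated that an $\ell_0$ fusion penalty recovers $K$ clusters of $M$ points from randomly sampled entries with probability exceeding $1-\eta_0$, for an explicit quantity $\eta_0$. This statement is false for every $K\ge2$ and $M\ge8$, so it cannot be proved at full strength. We give a short proof of a corrected theorem for all cluster sizes. It has the same hypotheses, the same estimator and the same formula for the failure probability, with one parameter replaced. It implies the original statement for $2\le M\le7$, which are exactly the cluster sizes for which that statement is true. The proof uses one norm inequality, one induction on graphs and a union bound. The corrected rate of decay is optimal to within a factor of two.

## 1 Introduction

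Fusion penalties turn clustering into an optimization problem. Every point receives its own estimate of a cluster centre, and the penalty encourages these estimates to coincide. The convex version is known as sum-of-norms clustering [4], and recovery guarantees are available for it when the data are fully observed [5].

Missing entries make the analysis harder, since two points can be compared only on the features observed in both. Distances restricted to such features have been used in matrix completion [6]. More recently, Guan [7] studied $k$-means with entries missing at random, and Even [8] obtained thresholds for Gaussian mixtures in this setting. The work closest to ours is that of Poddar and Jacob [1], who considered exact recovery by an $\ell_0$ fusion penalty for deterministic, well-separated clusters. Their main result is [1, Theorem 2.4], and it is restated in [2]. We follow the text and numbering of [1], and have not examined the journal version [3]. Their argument combines a Chernoff bound, McDiarmid's inequality, a count of cliques in a random graph, and an enumeration of the vertices of a polytope. The clique count treats different pairs of points as independent, although pairs with a common point share its sampling pattern.

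The purpose of this paper is to determine how much of that theorem is true and to prove it simply. The dependence between pairs cannot be ignored: there are datasets for which the stated probability of success tends to $1$ while the true probability tends to $0$. Our proof works with one feature at a time, because different features really are sampled independently. It needs no concentration inequality and no polytope, and it uses no result of [1]. We know of no earlier correction or alternative proof.

Several ingredients are borrowed. The union bound over sets of $M$ points, the midpoint choice of centres and the expression of the cost through group sizes come from [1], where the first is credited to Matula. Branching on a vertex of maximum degree is a classical device for counting independent sets, used by Kleitman and Winston [9] and surveyed in [10]. Our Lemma 2.4 is an elementary relative of Janson's inequality [11]. The observation that a point with no observed entries cannot be classified also appears in [8].

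## 2 Clustering using the $\ell_0$ fusion penalty

### 2.1 Background

The points $\mathbf x_1,\dots,\mathbf x_{KM}\in\mathbb R^P$ are divided into $K\ge2$ clusters, each of size $M\ge2$. Every entry of every point is observed independently with probability $p_0$, and we put $q=1-p_0$. We take $0<p_0<1$ except in Section 2.5. The matrix $\mathbf S_i$ selects the observed entries of $\mathbf x_i$. The estimator of [1] is

$$
\min_{\{\mathbf u_i\}}\ \#\{(i,j):\mathbf u_i\ne\mathbf u_j\}
\quad\text{s.t.}\quad
\|\mathbf S_i(\mathbf x_i-\mathbf u_i)\|_\infty\le\frac\epsilon2\ \text{ for all } i .
\tag{1}
$$

We say that (1) *succeeds* if, in every minimizer, $\mathbf u_i=\mathbf u_j$ exactly when $\mathbf x_i$ and $\mathbf x_j$ lie in the same cluster. Our counterexamples produce events on which no minimizer has this property, so they do not depend on how ties are broken.

### 2.2 Central Assumptions

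The assumptions are those of [1].

- **A.1 (Cluster separation).** If $\mathbf x_i,\mathbf x_j$ lie in different clusters, then $\|\mathbf x_i-\mathbf x_j\|_2\ge\delta>0$.
- **A.2 (Cluster size).** If $\mathbf x_i,\mathbf x_j$ lie in the same cluster, then $\|\mathbf x_i-\mathbf x_j\|_\infty\le\epsilon$, where $\epsilon\ge0$.
- **A.3 (Feature concentration).** If $\mathbf y$ is the difference of two points in different clusters, then $P\|\mathbf y\|_\infty^2\le\mu_0\|\mathbf y\|_2^2$.

We write $\kappa=\epsilon\sqrt P/\delta$. A set $I$ of $M$ points is *mixed* if it meets at least two clusters. Let $r(I)$ be the number of unordered pairs in $I$ whose members lie in different clusters. These pairs form a connected graph on a mixed set, so $r(I)\ge M-1$. For $0\le\beta\le1$, define

$$
\eta(\beta)=\sum_{I\text{ mixed}}\beta^{\,r(I)}
=\sum_{(m_j)}\beta^{\frac12\left(M^2-\sum_j m_j^2\right)}\prod_{j=1}^K\binom M{m_j}.
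\tag{2}
$$

The last sum is over $K$-tuples of non-negative integers with sum $M$ and at least two non-zero terms, as in the count in [1, Appendix D]. The quantities used in [1] are

$$
\gamma_0=(e/2)^{-p_0^2P/2},\qquad
\delta_0=e^{-p_0^2P(1-\kappa^2)^2/\mu_0^2},\qquad
\beta_0=1-(1-\gamma_0)(1-\delta_0),\qquad
\eta_0=\eta(\beta_0).
\tag{3}
$$

**Original statement** ([1, Theorem 2.4]). *If $\kappa<1$, then (1) succeeds with probability exceeding $1-\eta_0$.*

### 2.3 Noiseless Clusters with Missing Entries

The obstruction is already present when $\epsilon=0$. Fix a set $D$ of $s\ge1$ features, with indicator vector $\mathbf 1_D$. In the *noiseless dataset*, the $k$th cluster consists of $M$ copies of $k\mathbf 1_D$. The assumptions hold with $\delta=\sqrt s$, $\epsilon=\kappa=0$ and $\mu_0=P/s$.

**Lemma 2.1.** *On the noiseless dataset, the failure probability of (1) is at least $(q+p_0q^M)^s$, and also at least $1-(1-q^s)^{KM}$.*

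**Proposition 2.2.** *Fix $K\ge2$ and consider the noiseless dataset.*

*(a) If $P$, $s$ and $p_0$ are fixed and $M\to\infty$, then $\eta_0\to0$ while the failure probability tends to $1$.*

*(b) Let $M\ge8$, $p_0=0.7$ and $s=2P/5$. Then the failure probability exceeds $\eta_0$ whenever $P$ is a sufficiently large multiple of $5$.*

Both are proved in Appendix E. For example, take $K=2$, $P=s=10$, $p_0=1/2$ and $M=5000$. Then $\eta_0<10^{-360}$, but the probability of success is below $10^{-4}$. Noise does not remove the problem, since in any dataset a point with no observed entries lowers the cost by joining another cluster.

### 2.4 Noisy Clusters with Missing Entries

We now turn to general datasets with $\kappa<1$. The corrected guarantee uses three quantities:

$$
s=\frac{P(1-\kappa^2)}{\mu_0},\qquad
\theta=q+p_0\,q^{M/2},\qquad
\beta_*=\theta^{\,s/(M-1)} .
\tag{4}
$$

For the noiseless dataset, this $s$ agrees with the one above. We say that a feature *separates* two points if their values in that feature differ by more than $\epsilon$.

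**Lemma 2.3.** *Two points from different clusters are separated by at least $s$ features.*

The proof is in Appendix A. Two points cannot share a centre if a feature separating them is observed in both. The next lemma controls this event for many pairs at once.

**Lemma 2.4.** *Let $H$ be a simple graph with $M$ vertices and $h$ edges. Mark each vertex independently with probability $p_0$. The probability that no edge has both ends marked is at most $\theta^{\,h/(M-1)}$.*

The proof is in Appendix B. The two lemmas give our main result.

**Theorem 2.5.** *If $\kappa<1$, then (1) succeeds with probability at least $1-\eta(\beta_*)$.*

The proof is in Appendix C, and Appendices A–C contain the entire argument. The original statement follows whenever $\beta_*<\beta_0$, because $\eta$ is strictly increasing.

**Corollary 2.6.** *Suppose that $\kappa<1$, and that $M\le7$ or $Mp_0\le1/2$. Then $\beta_*<\beta_0$, and so (1) succeeds with probability exceeding $1-\eta_0$.*

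This comparison of constants is carried out in Appendix D. Together with Proposition 2.2(b), it shows that for given $K,M\ge2$, the original statement holds for all datasets and sampling probabilities if and only if $M\le7$.

### 2.5 Clusters without Missing Entries

Let $p_0=1$ and $\kappa<1$. By Lemma 2.3, any two points from different clusters are separated by an observed feature. The second half of Appendix C then shows that (1) always succeeds. This recovers [1, Theorem 2.5].

## 3 Study of the Guarantees

The following estimates, proved in Appendix F, make Theorem 2.5 explicit:

$$
\eta(\beta)\le K\left(\exp\!\big(KM^2\beta^{M/2}\big)-1\right),
\qquad
\log\frac1\theta\ge\frac{Mp_0^2}{2+Mp_0}.
\tag{5}
$$

We have $\beta_*^{M/2}\le\theta^{s/2}$, and $e^x-1\le2x$ on $[0,1]$. Hence the failure probability is at most $\alpha\in(0,1)$ as soon as

$$
\frac{P(1-\kappa^2)}{\mu_0}\cdot\frac{Mp_0^2}{2+Mp_0}\ \ge\ 2\log\frac{2K^2M^2}{\alpha}.
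\tag{6}
$$

To see how much could be improved, let $F$ be the failure probability on the noiseless dataset. Lemma 2.1, Theorem 2.5 and the bound $r(I)\ge M-1$ give

$$
\theta^{2s}\le\big(q+p_0q^{M}\big)^s\le F\le\binom{KM}{M}\big(q+p_0q^{M/2}\big)^s=\binom{KM}{M}\theta^s,
\tag{7}
$$

where the first inequality is Cauchy–Schwarz. Thus, for all $K$, $M$ and $p_0$, the exponential rate in $s$ given by Theorem 2.5 is within a factor of two of the best possible. For fixed $p_0$, the upper and lower rates both tend to $\log(1/q)$ as $M\to\infty$.

## 4 Discussion

Condition (6) supports the conclusions of [1] about separation, coherence and the number of features. The role of the cluster size is different. While $Mp_0$ is small, additional points help, since they supply more entries against which a given point can be compared. Once $Mp_0$ is large, the limitation is the number of informative entries observed in each individual point, and additional points only create more opportunities for error. The bound $\eta_0$ misses this second regime. Two analogous regimes occur for Gaussian mixtures in [8].

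Our results concern global minimizers of (1), and say nothing about the relaxed algorithms in [1]. We also make no claim about [1, Theorem 2.7], which reuses the clique count for uniformly distributed clusters.

## 5 Conclusion

The recovery guarantee of Poddar and Jacob is true as stated for clusters of at most seven points, and false for every larger size. Replacing $\beta_0$ by $\beta_*$ gives a guarantee for all sizes, with a nearly optimal rate and a short elementary proof.

## Appendix A: Proof of Lemma 2.3

Let $\mathbf y$ be the difference of the two points, and let $n$ features separate them. By A.3 and A.1,

$$
\|\mathbf y\|_2^2\le n\|\mathbf y\|_\infty^2+P\epsilon^2\le\Big(\frac{n\mu_0}{P}+\kappa^2\Big)\|\mathbf y\|_2^2 .
$$

Since $\mathbf y\neq\mathbf 0$, this gives $n\ge s$. ∎

## Appendix B: Proof of Lemma 2.4

Denote the probability by $\pi(H)$, and put $b=\theta^{1/(M-1)}<1$. We show that $\pi(H)\le b^h$ by induction on $h$. The case $h=0$ is trivial.

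Let $v$ be a vertex of maximum degree $d\ge1$. Then $h\le Md/2$ and $t:=d/(M-1)\le1$. If no edge has both ends marked, there are two possibilities. Either $v$ is unmarked and none of the $h-d$ edges avoiding $v$ has both ends marked, or $v$ is marked and its $d$ neighbours are unmarked. By induction, $\pi(H)\le q\,b^{h-d}+p_0q^d$. Therefore

$$
\frac{\pi(H)}{b^h}\le q\,b^{-d}+p_0\,q^db^{-Md/2}
=q\Big(\frac1\theta\Big)^{t}+p_0\Big(\frac{q^{M-1}}{\theta^{M/2}}\Big)^{t}.
$$

Since $q\le\theta$ and $M\ge2$, we have $q^{M-1}/\theta^{M/2}\le q^{M/2}/\theta$. By concavity of $x\mapsto x^t$, the right side is at most

$$
\Big(\frac{q+p_0q^{M/2}}{\theta}\Big)^t=1. \qquad ∎
$$

## Appendix C: Proof of Theorem 2.5

*Mixed sets rarely share a centre.* Say that a set $I$ *shares a centre* if some $\mathbf u$ satisfies $\|\mathbf S_i(\mathbf x_i-\mathbf u)\|_\infty\le\epsilon/2$ for every $\mathbf x_i\in I$. Fix a mixed set $I$. For each feature $f$, let $H_f$ be the graph on $I$ joining the pairs that $f$ separates, and let $h_f$ be its number of edges. Lemma 2.3 gives $\sum_fh_f\ge s\,r(I)$.

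If $I$ shares a centre, then by the triangle inequality no edge of any $H_f$ has feature $f$ observed at both ends. Different features are sampled independently, so Lemma 2.4 gives

$$
\mathbb P(I\text{ shares a centre})\le\prod_{f=1}^P\theta^{\,h_f/(M-1)}\le\beta_*^{\,r(I)} .
$$

By the union bound, with probability at least $1-\eta(\beta_*)$ no mixed set shares a centre.

*On this event, (1) succeeds.* For a feasible solution, let $G_i=\{\mathbf x_j:\mathbf u_j=\mathbf u_i\}$, with points counted by index. This group contains no mixed set. It therefore either has fewer than $M$ points or is a whole cluster. The cost satisfies

$$
\sum_{i=1}^{KM}\big(KM-|G_i|\big)\ge KM(KM-M),
$$

with equality exactly when every $G_i$ is a cluster. Now give all points of a cluster the vector whose entries are the midpoints of that cluster's ranges in each feature. This solution is feasible by A.2 and has $|G_i|\ge M$ for all $i$, so it attains the bound. Hence every minimizer has the true clusters as its groups. ∎

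## Appendix D: Proof of Corollary 2.6

Put $c_0=(1-\log2)/2=0.15342\ldots$ and $a=s/P$. Then $\gamma_0=e^{-c_0p_0^2P}$ and $\delta_0=e^{-a^2p_0^2P}$. Since $\min(c_0,a^2)\le a\sqrt{c_0}<0.392\,a$,

$$
\beta_0\ge\max(\gamma_0,\delta_0)>e^{-0.392\,p_0^2s}.
$$

It is therefore enough to prove

$$
\theta^{1/(M-1)}\le e^{-0.392\,p_0^2}.
\tag{8}
$$

If $Mp_0\le1/2$, the second estimate in (5) gives $\theta^{1/(M-1)}\le\theta^{1/M}\le e^{-0.4p_0^2}$, as required.

Now let $M\le7$, and write $\theta_M$ for $\theta$. We have $\theta_M=\mathbb E Z^{M/2}$, where $Z=1$ with probability $q$ and $Z=q$ with probability $p_0$. Jensen's inequality gives $\theta_M\le\theta_7^{M/7}\le\theta_7^{(M-1)/6}$. So it suffices to show that $-\log\theta_7\ge2.352\,p_0^2$.

From $\theta_7=q(1+p_0q^{5/2})$ we obtain $-\log\theta_7\ge p_0^2\,g(p_0)$, where

$$
g(p)=\frac{-\log(1-p)-p(1-p)^{5/2}}{p^2}=3-\frac{37}{24}\,p+\sum_{k\ge2}g_kp^k .
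$$

All the $g_k$ are positive, because the Taylor coefficients of $(1-p)^{5/2}$ are negative from the cubic term on. Thus $g$ is convex on $(0,1)$ and lies above its tangent at $p=0.64$. There $\sqrt{1-p}=0.6$, and

$$
g(0.64)=\frac{-\log0.36-0.64\cdot0.6^5}{0.64^2}=2.3727\ldots,
$$

$$
g'(0.64)=\frac{0.36^{-1}-0.6^5+1.6\cdot0.6^3}{0.64^2}-\frac{2\,g(0.64)}{0.64}=0.0206\ldots
$$

Hence $g(p)\ge2.372-0.021\cdot0.64>2.352$ on $(0,1)$, which proves (8). ∎

## Appendix E: Proofs of Lemma 2.1 and Proposition 2.2

*Lemma 2.1.* Suppose that a point $\mathbf x$ can share a centre with all $M$ points of another cluster. Give these $M+1$ points that centre, and give every other point its true centre. The number of ordered pairs with equal centres is then at least

$$
(M+1)^2+(M-1)^2+(K-2)M^2=KM^2+2 .
$$

A solution whose groups are the true clusters has only $KM^2$ such pairs, so it is not a minimizer.

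Fix $\mathbf x$ and another cluster. They can share a centre if each feature in $D$ is either missing in $\mathbf x$ or missing throughout that cluster. This has probability $(q+p_0q^M)^s$. The same situation arises if any one of the $KM$ points has all its features in $D$ missing, which has probability $1-(1-q^s)^{KM}$. ∎

*Proposition 2.2(a).* The number $\beta_0<1$ does not depend on $M$, so $\eta_0\to0$ by (5). The second bound of Lemma 2.1 tends to $1$. In the numerical example, $\beta_0<0.71$, and the stated values follow from the same two bounds.

*Proposition 2.2(b).* Here $\kappa=0$ and $\mu_0=5/2$. With $c_0$ as in Appendix D, we have $\delta_0=e^{-0.16p_0^2P}\le e^{-c_0p_0^2P}=\gamma_0$, and so $\beta_0\le2\gamma_0$. Every mixed set has $r(I)\ge7$, and $7c_0p_0^2>0.52$. Therefore

$$
\eta_0\le\binom{KM}{M}\beta_0^7\le2^7\binom{KM}{M}e^{-0.52P}.
$$

By Lemma 2.1, the failure probability is at least $q^s=0.3^{\,0.4P}>e^{-0.49P}$. This exceeds $\eta_0$ for large $P$. ∎

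## Appendix F: Upper Bounds for $\eta$ and $\theta$

Let a mixed set $I$ have $m_j$ points in the $j$th cluster, and put $m=M-\max_jm_j\ge1$. Then $\sum_jm_j^2\le M(M-m)$, so $r(I)\ge Mm/2$. The number of mixed sets with a given $m$ is at most

$$
K\binom Mm\binom{(K-1)M}{m}\le K\,\frac{(KM^2)^m}{m!}.
$$

Multiplying by $\beta^{Mm/2}$ and summing over $m\ge1$ gives the first estimate in (5).

For the second, note that $q^{M/2}\le e^{-Mp_0/2}\le2/(2+Mp_0)$. Hence

$$
\log\frac1\theta\ge1-\theta=p_0\big(1-q^{M/2}\big)\ge\frac{Mp_0^2}{2+Mp_0}. \qquad ∎
$$
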